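# TWO ELEMENTARY PROOFS OF MORGAN'S BOUND FOR GMRES AUGMENTED WITH EIGENVECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a matrix is diagonalizable with real positive eigenvalues, and exact eigenvectors for its smallest eigenvalues are added to the GMRES subspace. Morgan bounded the resulting residual in terms of the condition number of the remaining spectrum, by a reduction to the Chebyshev estimate for Krylov subspaces. We prove his bound from scratch, with the same constants, using one projection and one binomial expansion. A second, independent proof uses no polynomial at all. It rests on the orthogonality of successive residuals and a change of signs.

**Key words.** GMRES, Krylov subspaces, deflation, eigenvectors, convergence bounds

**AMS subject classifications.** 65F10, 15A18

## 1. Introduction.

Consider the system of $n$ linear equations

$$Ax=b. \tag{1}$$

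GMRES [15] can be slow for (1) when $A$ has a few small eigenvalues. Morgan [11] proposed putting the corresponding eigenvectors into the subspace. For diagonalizable $A$ with real positive eigenvalues, he proved that exact eigenvectors remove their eigenvalues from the usual convergence bound. Our purpose is to simplify the proof. This section reviews the known arguments. Section 2 has the short proof, and §3 has a proof that does without polynomials. Either can be read alone. Approximate eigenvectors are treated in §4, and §5 gives an example.

The proof in [11] writes out a general vector of the subspace and chooses its coefficients to cancel the unwanted components. It then quotes the standard bound for Krylov subspaces, which is where most of the work lies. That bound is usually derived in four steps (see [5], [14, §6.11]). The Chebyshev polynomial $T_m$ is bounded on $[-1,1]$ with the cosine formula. The spectrum is mapped to $[-1,1]$. A second formula for $T_m$ is obtained outside this interval. Finally, $\eta+\sqrt{\eta^2-1}$ is simplified at $\eta=(\kappa+1)/(\kappa-1)$, where $\kappa>1$ is the ratio of the extreme eigenvalues.

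Later studies of augmentation [1], [6], [7], [13] describe the added vectors with projectors, and we borrow that device. It shortens the cancellation, but the estimate for the remaining spectrum is still needed. In §2, all four steps are replaced by reading two inequalities from a single expression. The expression is classical: it is a multiple of the shifted Chebyshev polynomial, and its expansion is the Bernstein form of that polynomial (see [12]). The simplification is in the verification, which requires no knowledge of Chebyshev polynomials.

There are also direct analyses of the conjugate gradient method for symmetric positive definite matrices. Karimi and Vavasis [10] use a potential function and obtain a factor of $(1+\kappa^{-1/2})^{-1}$ per step for the squared error; see also [2], [4]. This gives the right order for the number of iterations, but it is too weak for Morgan's theorem. They remark that every proof known to them of the classical bound goes through the Chebyshev method. The direct argument in §3 gives that bound with its exact constants. We have not found this argument in the literature.

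## 2. Proving the bound with a binomial expansion.

Norms $\|\cdot\|$ are Euclidean, and the initial guess is zero. Scalars may be real or complex. Let $z_1,\ldots,z_n$ be the columns of a nonsingular matrix $Z$, fix $0\le k<n$ and $m\ge1$, and put

$$S_j=\operatorname{Span}\{b,Ab,\ldots,A^{j-1}b,\ z_1,\ldots,z_k\}.$$

In particular, $S_0=\operatorname{Span}\{z_1,\ldots,z_k\}$. The following is Theorem 1 of [11].

**THEOREM 1.** *Let $A=Z\Lambda Z^{-1}$, where $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$ and $0<\lambda_1\le\cdots\le\lambda_n$. Let $r=b-A\hat x$, where $\hat x$ minimizes the residual norm over $S_m$. Then*

$$\|r\|\le 2\,\|Z\|\,\|Z^{-1}\|\,\rho^m\,\|b\|,\qquad\text{where}\quad \rho=1-\frac{2}{\sqrt{\kappa_e}+1},\quad \kappa_e=\frac{\lambda_n}{\lambda_{k+1}}. \tag{2}$$

*Proof.* Write $a=\lambda_{k+1}$ and $c=\lambda_n$, so that $\rho=(c-a)/(\sqrt c+\sqrt a)^2$. Define

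$$q(x)=\big(\sqrt{c-x}+\sqrt{a-x}\,\big)^{2m}+\big(\sqrt{c-x}-\sqrt{a-x}\,\big)^{2m}.$$

The odd powers of the roots cancel in the binomial expansion, so $q$ is a polynomial of degree at most $m$. For $a\le x\le c$, the first root is real and the second is imaginary, so both brackets have squared modulus $(c-x)+(x-a)=c-a$. At $x=0$, both brackets are real. Hence

$$|q(x)|\le2(c-a)^m\ \text{ on }[a,c],\qquad q(0)\ge(\sqrt c+\sqrt a)^{2m}. \tag{3}$$

Let $P$ be the orthogonal projector onto $(AS_m)^\perp$. Then $r=Pb$, and $P$ annihilates $Ab,\ldots,A^mb$ and $z_1,\ldots,z_k$. Therefore

$$q(0)\,r=P\,q(A)\,b=PZ\operatorname{diag}\big(0,\ldots,0,q(\lambda_{k+1}),\ldots,q(\lambda_n)\big)Z^{-1}b. \tag{4}$$

Taking norms and using (3) gives (2). ∎

Each part of the bound is visible in the definition of $q$. The factor 2 counts the terms, and $\rho$ is the ratio of the squared modulus of the first bracket on $[a,c]$ to its value at zero. The interval is never rescaled, so $\kappa_e=1$ is not a special case. The first $k$ eigenvalues disappear from (4) because the first $k$ columns of $PZ$ are zero.

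## 3. Proving the bound without a polynomial.

The preceding proof still exhibits a polynomial that is small on the spectrum. We now show that this can be avoided, at the cost of a somewhat longer argument.

In a suitable inner product, the successive minimum residuals are $A$-orthogonal and their differences are orthogonal. These are the relations of the conjugate residual method [8], [16]. By the first relation, changing signs in a combination of residuals changes its length by a factor of at most $\sqrt{\kappa_e}$. This is the principle behind Wielandt's inequality [9, §7.4]. But if the residuals decreased slowly, neighboring ones would be nearly equal, and alternating signs would cause more cancellation than that allows. To measure the cancellation we use exponential weights, an idea familiar from the decay estimates of Combes and Thomas [3].

The result is the classical sharper form of the bound, which implies (2). It also follows from §2 by keeping both terms of $q(0)$.

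**THEOREM 2.** *Under the assumptions of Theorem 1,*

$$\|r\|\le\frac{2\rho^m}{1+\rho^{2m}}\,\|Z\|\,\|Z^{-1}\|\,\|b\|. \tag{5}$$

*Proof.* Use the inner product $\langle\cdot,\cdot\rangle$ in which the $z_i$ are orthonormal. Its norm is $|u|=\|Z^{-1}u\|$, and $A$ is self-adjoint in it. For $0\le j\le m$, let $r_j$ be the shortest vector of $b+AS_j$ in this norm, so that $r_j\perp AS_j$.

For $i<j$ we have $r_i\in S_j$, and so $\langle Ar_i,r_j\rangle=0$. Thus, for real $t\neq0$, the vector

$$v(t)=r_0+\sum_{j=1}^{m-1}(t^{-j}+t^{j})\,r_j+\tfrac12(t^{-m}+t^{m})\,r_m$$

has the same value of $\langle Av,v\rangle$ as $v(-t)$, whose coefficients differ only in sign. Both vectors are orthogonal to $z_1,\ldots,z_k$, since every $r_j$ is. Hence

$$\lambda_{k+1}|v(t)|^2\le\langle Av(t),v(t)\rangle=\langle Av(-t),v(-t)\rangle\le\lambda_n|v(-t)|^2. \tag{6}$$

Next, $d_j=r_j-r_{j+1}$ lies in $AS_{j+1}$ and is orthogonal to $AS_j$. So $d_0,\ldots,d_{m-1},r_m$ are mutually orthogonal, and $\sum_j|d_j|^2=|r_0|^2-|r_m|^2$. Comparing the coefficients of each $r_j$ shows that

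$$(1-t)\,v(t)=\sum_{j=0}^{m-1}(t^{-j}-t^{j+1})\,d_j+\tfrac12(1+t)(t^{-m}-t^m)\,r_m .$$

Take squared norms at $t$ and at $-t$, and subtract. The terms even in $t$ cancel, leaving

$$\begin{aligned}(1-t)^2|v(t)|^2-(1+t)^2|v(-t)|^2&=-4t\sum_{j=0}^{m-1}|d_j|^2+t\,(t^{-m}-t^m)^2|r_m|^2\\&=t\left[(t^{-m}+t^m)^2|r_m|^2-4|r_0|^2\right].\end{aligned}$$

If $\rho<t<1$, then $\kappa_e(1-t)^2\le(1+t)^2$, so the left side is at most zero by (6). Letting $t$ decrease to $\rho$ gives

$$|r_m|\le\frac{2\rho^m}{1+\rho^{2m}}\,|r_0|. \tag{7}$$

Finally, $\|r\|\le\|r_m\|\le\|Z\|\,|r_m|$ and $|r_0|\le|b|\le\|Z^{-1}\|\,\|b\|$. ∎

For symmetric positive definite $A$, take $k=0$ and choose $Z$ with $ZZ^*=A$. Then the $r_j$ are the conjugate gradient residuals, and $|r_j|$ is the $A$-norm of the error. So (7) includes the classical conjugate gradient bound.

## 4. Allowing approximate eigenvectors.

The projection in §2 also handles inexact eigenvectors. The case $k=1$ of the next result is Theorem 2 of [11].

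**THEOREM 3.** *Let $A=Z\Lambda Z^{-1}$ be nonsingular, with $\Lambda$ diagonal and possibly complex. For $i\le k$, suppose $\|z_i\|=1$ and $y_i$ is a nonzero vector at angle $\psi_i<\pi/2$ from $z_i$. Let $\beta_i$ be the entries of $Z^{-1}b$, and let $r$ be the minimum residual from $\operatorname{Span}\{b,\ldots,A^{m-1}b,y_1,\ldots,y_k\}$. Then, for every polynomial $p$ of degree at most $m$ with $p(0)=1$,*

$$\|r\|\le\|Z\|\,\|Z^{-1}\|\max_{i>k}|p(\lambda_i)|\,\|b\|+\sum_{i=1}^k\frac{\|A\|}{|\lambda_i|}\tan\psi_i\,|p(\lambda_i)|\,|\beta_i|. \tag{8}$$

*Proof.* Let $P$ be the orthogonal projector that annihilates exactly the image of this subspace under $A$. As in (4),

$$r=P\,p(A)\,b=PZ\operatorname{diag}\big(0,\ldots,0,p(\lambda_{k+1}),\ldots,p(\lambda_n)\big)Z^{-1}b+\sum_{i=1}^k\beta_i\,p(\lambda_i)\,Pz_i .$$

Scale $y_i$ so that $y_i=z_i+u_i$ with $u_i\perp z_i$. Then $\|u_i\|=\tan\psi_i$, and $PAy_i=0$ gives $Pz_i=-PAu_i/\lambda_i$. Now take norms. ∎

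Suppose in addition that the eigenvalues are as in Theorem 1, and take $p=q/q(0)$. Every term of

$$q(x)=2\sum_{j=0}^m\binom{2m}{2j}(c-x)^{m-j}(a-x)^j$$

is nonnegative and nonincreasing on $[0,a]$, so $|p(\lambda_i)|\le1$ for $i\le k$. With (3), this yields

$$\|r\|\le2\,\|Z\|\,\|Z^{-1}\|\,\rho^m\|b\|+\sum_{i=1}^k\frac{\|A\|}{\lambda_i}\tan\psi_i\,|\beta_i|. \tag{9}$$

## 5. Example.

Let $A=\operatorname{diag}(\tfrac12,1,4)$, $Z=I$, $b=(0,2,1)^T$, and $m=k=1$. Then $\kappa_e=4$ and $\rho=\tfrac13$. The minimum residual is $r=(0,\tfrac65,-\tfrac35)^T$, so

$$\frac{\|r\|}{\|b\|}=\frac35=\frac{2\rho}{1+\rho^2}.$$

Thus (5) holds with equality. The two vectors of §3 are $v(\rho)=(0,4,0)^T$ and $v(-\rho)=(0,0,2)^T$. The change of signs turns an eigenvector for the smallest remaining eigenvalue into one for the largest, so (6) is also an equality.

Since $\tfrac35>\rho$, the factor 2 cannot be dropped from (2) or (9). It is missing from displays (9) and (10) of [11] and should be inserted there. The two theorems of that paper are not affected.

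## 6. Conclusion.

For a diagonalizable matrix with real positive eigenvalues, Morgan's bound for exact eigenvectors follows from the two inequalities (3) and the identity (4). No result about Chebyshev polynomials or unaugmented GMRES has to be quoted. The bound can also be obtained with no polynomial, from the orthogonality relations among the residuals. The first proof is the shorter, and its projection step carries over to approximate eigenvectors. The second shows that $\sqrt{\kappa_e}$ enters as the limit on how much a change of signs can shorten a combination of residuals.

## REFERENCES

[1] A. Chapman and Y. Saad, *Deflated and augmented Krylov subspace techniques*, Numer. Linear Algebra Appl., 4 (1997), pp. 43–66.

[2] S. Chewi, *Lectures on Optimization*, arXiv:2605.07006, 2026.

[3] J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys., 34 (1973), pp. 251–270.

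[4] J. Diakonikolas and L. Orecchia, *Conjugate gradients and accelerated methods unified: The approximate duality gap view*, arXiv:1907.00289, 2019.

[5] J. W. Daniel, *The conjugate gradient method for linear and nonlinear operator equations*, SIAM J. Numer. Anal., 4 (1967), pp. 10–26.

[6] M. Eiermann, O. G. Ernst, and O. Schneider, *Analysis of acceleration strategies for restarted minimal residual methods*, J. Comput. Appl. Math., 123 (2000), pp. 261–292.

[7] A. Gaul, M. H. Gutknecht, J. Liesen, and R. Nabben, *A framework for deflated and augmented Krylov subspace methods*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 495–518.

[8] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[9] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, Cambridge, 1985.

[10] S. Karimi and S. A. Vavasis, *A unified convergence bound for conjugate gradient and accelerated gradient*, arXiv:1605.00320, 2016.

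[11] R. B. Morgan, *A restarted GMRES method augmented with eigenvectors*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 1154–1171.

[12] A. Rababah, *Transformation of Chebyshev–Bernstein polynomial basis*, Comput. Methods Appl. Math., 3 (2003), pp. 608–622.

[13] Y. Saad, *Analysis of augmented Krylov subspace methods*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 435–449.

[14] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, Philadelphia, 2003.

[15] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[16] E. Stiefel, *Relaxationsmethoden bester Strategie zur Lösung linearer Gleichungssysteme*, Comment. Math. Helv., 29 (1955), pp. 157–179.
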